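# Does Softmax Need Quadratic Time? Learning $C$ Classes in Time $C^{1+o(1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a linear **Softmax** head over $C$ classes takes order $C$ examples and $C$ logits per example, so its cost is quadratic in $C$. Sampled and hierarchical approximations make each step cheaper, but they are not known to compete with Softmax on every distribution in nearly linear total time. We give a learner that does. On **every distribution** over the unit ball, it attains the perplexity of the best Softmax head with rows of norm $O(\log C)$, up to a factor $C^{o(1)}$. Its sample size is $C^{1+o(1)}$, and in dimension $d$ both its training time and its time per prediction are $C^{1+o(1)}d$. Within the same budget it meets the classification guarantee of the **multiclass SVM**: its error is at most the best hinge risk at any fixed norm, plus $o(1)$. The exponent $1$ is optimal for the sample size and for the total time. The learner never estimates a partition function or forms a weight matrix. It runs a few perceptron rounds on matched pairs of examples, and computes only the part of that process which a test point needs.

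## 1. Introduction

The **Softmax loss** is the default objective for prediction over large label sets. It is convex in the weights of the last layer, so gradient methods compete with the best linear head without any assumption on the data. The price is a sum over all $C$ classes at every step. Since at least order $C$ examples are needed, training costs order $C^2$.

Much work aims at **computational efficiency**. Pu, Lian and Chen (2026) compare the main approximations by their consistency, bias, variance and cost per epoch. In their analysis, Sampled Softmax with $k$ negatives has bias and variance of order $\chi^2/k$, where $\chi^2$ is the divergence between the model and the proposal. For a confident model and a uniform proposal, $\chi^2$ is of order $C$. They leave open how to estimate the normalizer from few samples.

Behind that problem lies a more basic one. Can any method keep the distribution-free guarantees of exact training while spending only $C^{o(1)}$ work per class in total? We answer yes, for perplexity up to a factor $C^{o(1)}$ and for large-margin classification.

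- We match the **perplexity exponent** of the best Softmax head on every distribution, in almost linear time (Theorem 3.1).
- We match the **hinge-risk bound on classification error**, with leading constant $1$, in almost linear time (Theorem 3.2). In particular, data separable with a constant margin can be learned to error $o(1)$.
- We show that the **exponent is optimal** (Proposition 3.4).

Table 1 summarizes the results. They use no complexity hypothesis, no assumption on class frequencies, and no assumption that the model is well specified.

**Table 1.** Dependence on $C$ for fixed $\varepsilon>0$, omitting a factor $d$ in the times. Rows have norm $O(\log C)$ for cross-entropy and $O(1)$ for classification.

| Property | Softmax (SGD) | Theorem 3.1 | SVM (SGD) | Theorem 3.2 |
|---|---|---|---|---|
| Quantity bounded | cross-entropy | cross-entropy | error | error |
| Bound | $\mathrm{OPT}_{\rm SM}+\varepsilon\log C$ | $\mathrm{OPT}_{\rm SM}+\varepsilon\log C$ | $\mathrm{OPT}_{\rm H}+\varepsilon$ | $\mathrm{OPT}_{\rm H}+\varepsilon$ |
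| Examples | $C$ | $C\,\mathrm{polylog}\,C$ | $C$ | $C\,\mathrm{polylog}\,C$ |
| Training time | $C^2$ | $C\,\mathrm{polylog}\,C$ | $C^2$ | $C\,\mathrm{polylog}\,C$ |
| One prediction | $C$ | $C\,\mathrm{polylog}\,C$ | $C$ | $C^{1+o(1)}$ |

## 2. Foundations of Large-Class Learning

### 2.1 Preliminaries

Examples $(x,y)$ are drawn independently from an unknown distribution $\mathcal D$ on $\{x\in\mathbb R^d:\|x\|_2\le1\}\times[C]$. A learner reads a sample, tosses coins and returns a predictor. The predictor need not be linear, and we charge for evaluating it as well as for training it.

Time counts arithmetic operations on real numbers. Rounding, elementary functions and uniform random draws have unit cost. Logarithms are natural, and all implied constants are absolute.

### 2.2 Softmax Loss and Hinge Loss

Let $\mathcal W_R$ be the set of matrices whose rows $W_1,\dots,W_C$ have norm at most $R$. The Softmax loss and the multiclass hinge loss (Crammer and Singer, 2001) are
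$$
\mathcal L_{\rm SM}(W;x,y)=\log\sum_{j}e^{\langle W_j-W_y,x\rangle},\qquad
\mathcal L_{\rm H}(W;x,y)=\max_j\big(\mathbf 1\{j\ne y\}+\langle W_j-W_y,x\rangle\big).
$$
We write $\mathrm{OPT}_{\rm SM}(R)$ and $\mathrm{OPT}_{\rm H}(R)$ for their minimum expected values over $\mathcal W_R$. If unit-norm rows separate the data with margin $\gamma$, then $\mathrm{OPT}_{\rm H}(1/\gamma)=0$.

### 2.3 The Computational Bottleneck

Every $W\in\mathcal W_R$ has $\mathcal L_{\rm SM}\ge\log C-2R$. Hence $R=\Theta(\log C)$ is the first scale at which a head can have perplexity below $C^{1-\Omega(1)}$. At this scale the best perplexity can be anywhere between $1+o(1)$ and $C$, and a single class can carry almost the whole partition function.

The set $\mathcal W_R$ has Frobenius radius $R\sqrt C$. Stochastic gradient descent therefore reaches excess risk $\eta$, for either loss, in $O(R^2C/\eta^2)$ steps of cost $O(Cd)$. This gives the baselines in Table 1.

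## 3. Main Results

### 3.1 Guarantees in Almost Linear Time

Throughout, $C$ exceeds an absolute constant, and $q$ is an integer with $2\le q\le(\log C)^{1/6}$. Expectations in the theorems are over the sample, the learner's coins and an independent test example.

**Theorem 3.1 (Cross-entropy).** There is a learner that draws $C(\log C)^{O(q^3)}$ examples and trains in time $Cd(\log C)^{O(q^3)}$. Its predictor maps any $x$ to a distribution $\hat p(\cdot\mid x)$ on $[C]$ in time $Cd(\log C)^{O(q^6)}$. For every $\mathcal D$ and every $R\ge0$,
$$
\mathbb E\big[-\log\hat p(y\mid x)\big]\le \mathrm{OPT}_{\rm SM}(R)+O\Big(\frac{R+\log C}{q}+q^3\log\log C\Big).
$$

**Theorem 3.2 (Classification).** Given $R\ge1$, the same training procedure yields a classifier $\hat y$ that is evaluated in time $Cd\exp\big(O(q^8(\log\log C)^2)\big)$. For every $\mathcal D$,
$$
\Pr[\hat y(x)\ne y]\le\mathrm{OPT}_{\rm H}(R)+O(R/q).
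$$

*Proofs.* See Appendices B.8 and B.9.

Taking $q=\lfloor(\log C)^{1/7}\rfloor$ in the first theorem and $q=\lfloor(\log C)^{1/9}\rfloor$ in the second gives the following.

**Corollary 3.3.** With $C^{1+o(1)}$ examples, and time $C^{1+o(1)}d$ for training and for each prediction, one can achieve:

- cross-entropy $\mathrm{OPT}_{\rm SM}(R)+o(\log C)$ whenever $R=o((\log C)^{8/7})$;
- error $\mathrm{OPT}_{\rm H}(R)+o(1)$ whenever $1\le R=o((\log C)^{1/9})$.

A standard argument shows that the exponent of the sample size, and hence of the total time, cannot be lowered.

**Proposition 3.4.** For every learner that reads at most $C/2$ examples, there is a distribution in dimension $O(\log C)$ with $\mathrm{OPT}_{\rm SM}(4\log C)\le1/C$ on which its expected cross-entropy is at least $\frac12\log(C/2)$. There is also one with $\mathrm{OPT}_{\rm H}(2)=0$ on which its error is at least $\frac12-\frac1C$.

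*Proof.* See Appendix B.1.

**The idea.** Two examples conflict if their current scores fail to tell their labels apart. We match conflicting examples and make a perceptron update on each pair. Rare conflicts are expensive to find, so we record a level $\ell$ when the search costs about $4^\ell$. In later rounds, an example is compared only with examples that have the same record.

An example of level $\ell$ conflicts with only about a $4^{-\ell}$ fraction of the sample among examples of level at least $\ell$. Expensive neighbours are therefore rare in proportion to their cost, and the process can be simulated locally. At test time the label and its record are unknown, but there are few enough records to try them all.

### 3.2 Parameters and Slots

Set $J=q^2$ and $r=q^3$. Let $N=4^L$ be the least power of $4$ that is at least $C(\log C)^{3r}$. Let $\Lambda=4^b$ be the least power of $4$ that is at least $100\log N$. Put
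$$
m=4N/C,\qquad p_\ell=4^{\ell-L}\quad(0\le\ell\le L).
$$
Since $8\le r\le\sqrt{\log C}$, we have $N\le C^2$ and $L,\Lambda=O(\log C)$.

The symbol $\Gamma$ stands for a factor $(\log C)^{O(r)}$, which may change between occurrences. It absorbs $m$ and $\Lambda^r$. "With high probability" (w.h.p.) means with probability $1-O(N^{-10})$.

We first split frequent classes. Draw a preliminary sample of size $N$ with class counts $N_j$, and give class $j$ the $a_j=1+\lfloor CN_j/N\rfloor$ **slots** $(j,1),\dots,(j,a_j)$. There are at most $2C$ slots. A **point** is a pair $z=(x,u)$ with $u$ uniform on $(0,1]$. It selects the slot $j[z]=(j,\lceil ua_j\rceil)$ of every class $j$.

Now draw the training sample $(z_i,y_i)$, indexed by $i\in\mathbb Z_N$, with independent $u_i$. Example $i$ belongs to slot $y_i[z_i]$. Example $k$ is **eligible** for $z$ if it belongs to slot $y_k[z]$. One further value of $u$ is drawn and used for all test inputs.

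**Lemma 3.5.** W.h.p., each slot contains at most $m$ examples. In that case at most $m$ examples of each class are eligible for any point.

*Proof.* See Appendix B.2.

In Lemmas 3.7–3.9 we condition on a sample with this property.

### 3.3 Local Matching by Peeling

The next procedure adapts the peeling algorithm with early stopping of Kapralov, Mitrović, Norouzi-Fard and Tardos (2020). We need degree and time bounds at each level, so we analyze our variant in full.

Let $G$ be a graph on a set $A_s\subseteq\mathbb Z_N$, where $s<L$ is a starting level. For each $\ell$, let $D_\ell$ contain each residue modulo $N$ independently with probability $p_\ell$. The edge $\{i,k\}$ is *sampled at level $\ell$* if $i+k\in D_\ell$. Edges at a common vertex are thus sampled independently.

For $\ell=s,\dots,L-1$ and each $i\in A_\ell$, form
$$
Z_\ell(i)=\sum_{k:\ \{i,k\}\text{ sampled at level }\ell}4^{\min(\lambda(k),\ell)-\ell}.
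$$
If $Z_\ell(i)\ge1/4$, then $i$ leaves and receives the **level** $\lambda(i)=\ell$. The other vertices form $A_{\ell+1}$, and those in $A_L$ receive level $L$. The definition is not circular, because $\min(\lambda(k),\ell)$ is known before step $\ell$.

Let $F$ be the set of edges that are sampled at some level $\ell$ while both endpoints lie in $A_\ell$. Both endpoints then have level exactly $\ell$. Each vertex of positive degree in $F$ chooses one of its $F$-edges uniformly. The edges chosen by both endpoints form a matching $M$.

**Lemma 3.6 (Peeling).** Suppose $G$ has maximum degree at most $1/p_s$.

1. W.h.p., for every $\ell$, each vertex of level at least $\ell$ has at most $\Lambda/p_\ell$ neighbours of level at least $\ell$, and every $Z_\ell(i)$ is at most $2L\Lambda$.
2. $\mathbb E\,|\{i:\lambda(i)<L\}|=O(\mathbb E|M|)$.
3. Suppose that for $s\le\ell<L$ the edges sampled at level $\ell$ at any given vertex can be listed in time $\tau4^\ell$, where $\tau\ge1$. Then $\min(\lambda(i),\ell)$ can be computed in time $O(\tau4^{\min(\lambda(i),\ell)})$. On the event in part 1, the partner of $i$ in $M$, if any, can be found in time $O(L\Lambda\tau4^{\lambda(i)})$.

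*Proof.* See Appendix B.3.

### 3.4 A Perceptron on Matched Examples

The following process defines the predictor. It is never run in full.

Each example $i$ starts with the vector $w_i^1=0$ and an empty **history**. It is **active** as long as it has been matched fewer than $J$ times and has never received level $L$. Round $t=1,\dots,r$ has four steps and involves only active examples.

**Step 1: conflicts.** An ordered pair $(i,k)$ is a *conflict* if $y_i\ne y_k$, example $k$ is eligible for $z_i$, the two histories are equal, and
$$
\lfloor\langle w_i^{t'},x_i\rangle\rfloor=\lfloor\langle w_k^{t'},x_i\rangle\rfloor\qquad\text{for all }t'\le t. \tag{1}
$$
Let $G_t$ be the undirected graph of conflicts. Then $G_1\supseteq G_2\supseteq\cdots$.

**Step 2: matching.** Peel $G_t$ on each set of examples with a common history, using fresh sets $D_{t,\ell}$. Call the resulting levels $\lambda_t(i)$. The starting level is $0$ in round $1$ and $\max(0,\lambda_{t-1}(i)-b)$ afterwards.

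**Step 3: roles.** Orient each matched edge as a conflict $(i,k)$, putting the smaller index first if both orientations qualify. Example $i$ gets role $+$ and increment $g_i=x_i$. Example $k$ gets role $-$ and increment $g_k=-x_i$. Unmatched examples get role $0$ and increment $0$. Each example appends its level and role to its history.

**Step 4: shared update.** A **group** consists of the examples with a common slot and a common extended history. Each group picks a uniformly random representative $i_0$, and all its members set $w_i^{t+1}=w_i^t+g_{i_0}$.

Vectors are constant on groups and have norm at most $J$. Sharing one update per group keeps the description of the process short, which gives generalization.

Let $\lambda^*(i)$ be the largest level that $i$ receives, and let $\alpha_i\in[0,1]$ be its number of matches divided by $J$. Call $i$ **unfinished** if $\alpha_i<1$ and $\lambda^*(i)<L$. For a fixed $W\in\mathcal W_R$, write
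$$
\mathrm{gap}(i,k)=\langle W_{y_i}-W_{y_k},x_i\rangle .
$$

**Lemma 3.7 (Comparison with a linear head).** W.h.p., the bounds of Lemma 3.6(1) hold in every round. Moreover:

1. The expected number of unfinished examples is $O(N/q)$.
2. Let $c_i\in[-K,K]$ and $e_i\ge0$ be random variables such that $c_i\le\mathrm{gap}(i,k)+e_i$ for every oriented matched pair $(i,k)$ of every round. Then
$$
\mathbb E\,\frac1N\sum_i\alpha_ic_i\le\frac{3R+K}{q}+2\,\mathbb E\,\frac1N\sum_ie_i .
$$

*Proof.* See Appendix B.4.

The **record** of an example consists of its history and its vectors so far.

**Lemma 3.8 (Local simulation).** There is $\tau=d(\log C)^{O(r^2)}$ for which the following holds w.h.p. Let $i$ be active in round $t$, and let its record before that round be given. Then $\min(\lambda_t(i),\ell)$ can be computed in time $\tau4^{\min(\lambda_t(i),\ell)}$ for any $\ell$. Its record after the round can be computed in time $\tau4^{\lambda_t(i)}$.

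*Proof.* See Appendix B.5.

### 3.5 From Signatures to Candidate Lists

Fix an input $x$, an example $k$ and a level $\ell$. If $t$ is the first round with $\lambda_t(k)\ge\ell$, define the **signature**
$$
\sigma_\ell(x,k)=\Big(\text{history of $k$ before round }t,\ \ \big(\lfloor\langle w_k^{t'},x\rangle\rfloor\big)_{t'\le t}\Big).
$$
If there is no such round, set $\sigma_\ell(x,k)=\bot$. By Lemma 3.8, a signature costs $O(r\tau4^\ell)$ time. The number of possible signatures is at most
$$
S=1+r\big(3(L+1)(2J+1)\big)^r .
$$
Put $Q=2S(2\Lambda+1)$. Since $LJ=O((\log C)^{4/3})$ and $r\ge8$, we have $Q\le(\log C)^{2r}$.

An example of high level shares its signature with few examples of other classes. We therefore discard common signatures, one level at a time. Let $P_0,\dots,P_L$ be fresh sets, where $P_\ell$ contains each example independently with probability $p_\ell$.

Let $B_0(z)$ be the set of examples eligible for $z=(x,u)$. An example $k\in B_\ell(z)$ passes to $B_{\ell+1}(z)$ if the set
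$$
\{k'\in B_\ell(z)\cap P_\ell:\ \sigma_\ell(x,k')=\sigma_\ell(x,k)\} \tag{2}
$$
contains at most $2\Lambda+1$ distinct labels. For $0\le\ell\le L$, let $\mathrm{List}_\ell(z)$ be the set of labels occurring in $B_{\ell+1}(z)$. Since $P_L$ is the whole sample, $|\mathrm{List}_L(z)|\le Q$ always holds.

Let $\omega(z,k)=4^{\max\{\ell:\,k\in B_\ell(z)\}}$, with $\omega(z,k)=1$ for ineligible $k$. Put $\kappa=5(L+1)mQ$.

**Lemma 3.9 (Lists).** W.h.p., the following hold for all training points $z$ and for any one additional point fixed in advance.

1. $|\mathrm{List}_\ell(z)|\le Q/p_\ell$ for every $\ell$, and $\sum_k\omega(z,k)\le\kappa N$.
2. If $z=z_i$, then $y_i\in\mathrm{List}_{\lambda^*(i)}(z_i)$.
3. Each value $\omega(z,k)$ can be computed from scratch in time $\Gamma\tau\,\omega(z,k)$. Hence all lists of $z$ can be computed in time $\Gamma\tau N$.

*Proof.* See Appendix B.6.

### 3.6 The Two Predictors

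**Training** stores the sample by slot and draws the coins. These are the sets $D_{t,\ell}$ and $P_\ell$, and two uniform numbers per example and round. One number chooses an $F$-edge. The other is a priority, and a group's representative is its member of least priority. This takes time $O(N(d+rL))$.

**The probability predictor** $\hat p(\cdot\mid z)$ is the average of the uniform distributions on the $L+2$ sets
$$
[C],\ \mathrm{List}_0(z),\ \dots,\ \mathrm{List}_L(z),
$$
where an empty list is replaced by $[C]$.

**The classifier** chooses within the last list. Call a slot $v$ *overloaded* if
$$
\sum_i\sum_{k\text{ in slot }v}\omega(z_i,k)>qm\kappa N. \tag{3}
$$
Let $U$ be the set of the other slots, and put
$$
\mathcal V(z)=\{j[z]:j\in\mathrm{List}_L(z)\}\cap U .
$$
Give each slot a vector $\theta_v$ of norm at most $R$, and set $\beta=q\log Q/R$. When $y[z]\in\mathcal V(z)$, define the smoothed hinge loss
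$$
\phi(\theta;z,y)=\frac1\beta\log\sum_{v\in\mathcal V(z)}\exp\Big(\beta\big(\mathbf 1\{v\ne y[z]\}+\langle\theta_v-\theta_{y[z]},x\rangle\big)\Big).
$$
Let $\hat\theta$ be the result of $T=\lceil q^2\log Q\rceil$ Frank–Wolfe steps, started from $0$, on
$$
f(\theta)=\frac1N\sum_{i:\ y_i[z_i]\in\mathcal V(z_i)}(1-\alpha_i)\,\phi(\theta;z_i,y_i). \tag{4}
$$
The classifier returns the class of a slot $v\in\mathcal V(z)$ maximizing $\langle\hat\theta_v,x\rangle$, or class $1$ if $\mathcal V(z)$ is empty. The vectors $\hat\theta_v$ are also computed only on demand.

Both predictors run under a clock. If the time bound in the relevant theorem is exceeded, they return the uniform distribution or class $1$.

## 4. Related Works

**Computational scalability.** Sampled Softmax (Bengio and Senécal, 2008), noise-contrastive estimation (Gutmann and Hyvärinen, 2010) and kernel proposals (Blanc and Rendle, 2018) lower the cost of a step. Pu et al. (2026) analyze the bias and variance of such approximations. Fagan and Iyengar (2018) give unbiased steps whose cost does not depend on $C$, and Iashchinskaia and Gladin (2026) give recent rates for stochastic LogSumExp optimization. Such rates depend on the range or moments of the exponentiated logits, which can be polynomial in $C$ at our scale.

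Label trees run in logarithmic time per example, with guarantees under weak-learning assumptions at the nodes (Choromanska and Langford, 2015; Daumé et al., 2017). Polynomial approximation evaluates softmax sums in almost linear time when the dimension is $O(\log C)$ and the entries are $o(\sqrt{\log C})$, so that the logits are $o(\log C)$ (Alman and Song, 2023). Batched approximate nearest-neighbour search is subquadratic, with an exponent that tends to $2$ as the required accuracy increases (Alman et al., 2016). We know of no earlier $C^{1+o(1)}$-time learner with either of our guarantees, even for data separable with an arbitrary constant margin.

**Local computation.** Our learner is a local computation algorithm in the sense of Rubinfeld et al. (2011). The weighted level test and its early-stopping analysis come from Kapralov et al. (2020). Simulating a few parallel rounds on a bounded-degree graph follows Parnas and Ron (2007). Local algorithms have been used for robust inference (Feige et al., 2015), for learning Lipschitz functions (Backurs et al., 2020) and for learning monotone functions (Lange et al., 2022). Our list construction resembles successive halving (Karnin et al., 2013).

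**Statistical foundations.** We use the perceptron argument of Novikoff (1962) with the multiclass update of Crammer and Singer (2003), and sample compression (Littlestone and Warmuth, 1986). Learning a list before choosing within it appears in Brukhim et al. (2022). The new ingredient is the restriction of conflicts to equal histories. It makes the rounds locally computable, and it balances the two roles of each example, which yields the leading constant $1$.

## 5. Conclusion

The perplexity exponent of Softmax and the error guarantee of the multiclass SVM can both be reached in time $C^{1+o(1)}d$ on every distribution. The result has three limits.

- **Representation.** The predictor stores its sample and is not a linear head. It saves total time when the number of predictions is at most $C^{1-\Omega(1)}$, and is within a factor $C^{o(1)}$ of the baseline otherwise. Whether a weight matrix can be found as quickly remains open.
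- **Accuracy.** The excess cross-entropy is $o(\log C)$, not $o(1)$. We avoid the estimation of the normalizer and do not solve that problem.
- **Constants.** The polylogarithmic factors are far too large for practical use. The contribution is theoretical, and we report no experiments.

## Appendix A. Foundations

We use the following standard results.

**Chernoff bounds.** Let $X$ be a sum of independent variables in $[0,1]$. If $\mathbb EX\le\mu$, then $\Pr[X\ge2\mu]\le e^{-\mu/3}$. If $\mathbb EX\ge\mu$, then $\Pr[X\le\mu/2]\le e^{-\mu/8}$. All applications in Appendices B.2–B.6 together involve at most $N^5$ events, each with failure probability at most $N^{-20}$.

**Bounded differences.** Consider a class of losses with values in $[0,K]$ and $N'$ independent examples. The largest difference between population and empirical mean over the class exceeds its expectation by more than $\eta$ with probability at most $e^{-2N'\eta^2/K^2}$. By symmetrization, that expectation is at most twice the Rademacher complexity of the class.

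**Vector contraction (Maurer, 2016).** If each $h_i$ is $a$-Lipschitz for the Euclidean norm, then for independent uniform signs,
$$
\mathbb E\sup_g\sum_i\epsilon_ih_i(g(z_i))\le\sqrt2\,a\;\mathbb E\sup_g\sum_{i,v}\epsilon_{iv}\,g_v(z_i).
$$

**Frank–Wolfe (Jaggi, 2013, Theorem 1).** Step $t=0,1,\dots$ moves a fraction $2/(t+2)$ of the way to a minimizer of the linearized objective over a compact convex domain. Suppose $f$ is convex and its second derivative in any direction $\theta'-\theta$, with $\theta,\theta'$ in the domain, is at most $c_f$. Then the optimality gap after $T\ge1$ steps is at most $2c_f/(T+2)$.

## Appendix B. Proofs of the Main Results

### B.1 Proof of Proposition 3.4

Take unit vectors $x_1,\dots,x_C$ in dimension $O(\log C)$ with pairwise inner products at most $1/2$. Normalized random sign vectors have this property with positive probability. Label them by a uniformly random permutation, and let $\mathcal D$ be uniform on the labelled vectors.

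Let each row of $W$ be $R$ times the vector of its class. All margins are then at least $R/2$, which gives both bounds on $\mathrm{OPT}$.

With probability at least $1/2$ the test vector is not in the sample. Its label is then uniform among at least $C/2$ unused labels. The two lower bounds therefore hold on average over permutations, and each holds for some permutation. ∎

### B.2 Proof of Lemma 3.5

Let $\pi_j$ be the probability of class $j$. If $\pi_j\ge1/C$, then $N_j\ge N\pi_j/2$ except with probability $e^{-N/(8C)}$, and in that case $a_j\ge C\pi_j/2$. So w.h.p. every slot has probability $\pi_j/a_j\le2/C$.

Given this, a slot receives more than $m$ examples with probability at most $e^{-2N/(3C)}$. Both failure probabilities are below $N^{-20}$, since $N/C\ge(\log C)^{24}$. ∎

### B.3 Proof of Lemma 3.6

Fix a vertex $i$. For $s\le\ell<L$, let
$$
\mu_\ell=\mathbf 1\{i\in A_\ell\}\;p_\ell\;|\{k\in A_\ell:\{i,k\}\in G\}| .
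$$
Write $\mathbb E_\ell$ and $\mathrm{Var}_\ell$ for the mean and variance given the steps before $\ell$. On the event $i\in A_\ell$, a sampled edge into $A_\ell$ forces $i$ to leave. Hence $i$ stays with conditional probability at most $e^{-\mu_\ell}$.

A neighbour $k$ with $\min(\lambda(k),\ell)=h$ lies in $A_h$. It contributes $p_h$ to the mean of $Z_\ell(i)$ and at most $4^{h-\ell}p_h$ to its variance. So on the event $i\in A_\ell$,
$$
\mathbb E_\ell Z_\ell(i)\le\sum_{h=s}^{\ell}\mu_h,\qquad
\mathrm{Var}_\ell Z_\ell(i)\le\sum_{h=s}^{\ell}4^{h-\ell}\mu_h. \tag{5}
$$

**Part 1.** For $\ell\le s$, the degree bound follows from the hypothesis. For $\ell>s$, suppose $i\in A_{\ell-1}$ has more than $\Lambda/p_\ell$ neighbours in $A_{\ell-1}$. Then $\mu_{\ell-1}>\Lambda/4$, so $i$ reaches $A_\ell$ with probability at most $N^{-25}$. A union bound gives the degree bound.

When the degree bound holds up to level $\ell$, (5) gives $\mathbb E_\ell Z_\ell(i)\le L\Lambda$. Chernoff's bound then gives $Z_\ell(i)\le2L\Lambda$.

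**Part 2.** Let $Y=\sum_\ell\mu_\ell$, and let $d_i$ be the degree of $i$ in $F$. Then $\mathbb Ed_i=\mathbb EY$.

If $\lambda(i)<L$, then either $Y\ge1/8$ or some $Z_\ell(i)$ exceeds its conditional mean by at least $1/8$. By Markov's inequality, Chebyshev's inequality and (5),
$$
\Pr[\lambda(i)<L]\le8\,\mathbb EY+64\cdot\tfrac43\,\mathbb EY\le100\,\mathbb Ed_i .
$$
The expected number of such vertices is therefore at most $200\,\mathbb E|F|$.

Next we bound $\mathbb Ed_i^2$. All $F$-edges at $i$ arise at one level, and the number arising at level $\ell$ is conditionally binomial with mean $\mu_\ell$. Thus
$$
\mathbb Ed_i^2\le\sum_\ell\mathbb E(\mu_\ell+\mu_\ell^2).
$$
The hypothesis gives $\mu_s\le1$. For $\ell>s$ we have $\mu_\ell\le4\mu_{\ell-1}\mathbf 1\{i\in A_\ell\}$, and so
$$
\mathbb E\mu_\ell^2\le16\,\mathbb E\big[\mu_{\ell-1}^2e^{-\mu_{\ell-1}}\big]\le6\,\mathbb E\mu_{\ell-1}.
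$$
It follows that $\mathbb Ed_i^2\le8\,\mathbb Ed_i$.

At most $\sum_id_i^2/32$ edges of $F$ have an endpoint of $F$-degree above $32$. The expectation of this count is at most $\mathbb E|F|/2$. Every other edge of $F$ enters $M$ with probability at least $1/1024$. Hence $\mathbb E|M|\ge\mathbb E|F|/2048$.

**Part 3.** For $\ell\le s$ the answer is $\ell$. In general, define $\mathrm{Level}(i,\ell)$ as follows. For $h=s,\dots,\ell-1$, list the edges at $i$ sampled at level $h$. For each such neighbour $k$ in turn, call $\mathrm{Level}(k,h)$ and add its term to $Z_h(i)$. Return $h$ as soon as this partial sum reaches $1/4$. If this never happens, return $\ell$.

The procedure returns $\min(\lambda(i),\ell)$, and its run is that of $\mathrm{Level}(i,\min(\lambda(i)+1,\ell))$. It therefore suffices to show, by induction on $\ell$, that $\mathrm{Level}(i,\ell)$ costs at most $c\tau4^\ell$ for a large constant $c$.

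In $\mathrm{Level}(i,\ell+1)$, the iterations $h<\ell$ cost at most $c\tau4^\ell$. In iteration $\ell$, listing costs $\tau4^\ell$, and the last recursive call costs at most $c\tau4^\ell$. Any other call, on a neighbour $k$, costs at most
$$
c\tau4^{\ell+1}\cdot4^{\min(\lambda(k),\ell)-\ell}.
$$
The second factors sum to less than $1/4$, because the procedure did not stop after those calls. The total is at most $(3c+O(1))\tau4^\ell\le c\tau4^{\ell+1}$.

Finally, let $\ell=\lambda(i)<L$. To find all $F$-edges at $i$, call $\mathrm{Level}(k,\ell)$ on every neighbour sampled at level $\ell$. By the same estimate this costs $O(\tau4^\ell(1+Z_\ell(i)))=O(L\Lambda\tau4^\ell)$. Repeating the computation at the other end of the edge chosen by $i$ decides whether that edge is in $M$. ∎

### B.4 Proof of Lemma 3.7

In round $1$, and whenever the starting level is $0$, the degree hypothesis of Lemma 3.6 holds because $1/p_0=N$.

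Suppose the degree bounds of Lemma 3.6(1) hold in round $t-1$. Examples with a common history share a previous level $\lambda$, and $G_t\subseteq G_{t-1}$. Their degrees in $G_t$ are therefore at most $\Lambda/p_\lambda$, which equals $1/p_{\lambda-b}$ when $\lambda\ge b$. So the hypothesis holds in round $t$, and the first assertion follows by induction.

**Part 1.** There are at most $JN/2$ matches in all rounds together. Apply Lemma 3.6(2) in each round, conditionally on the earlier rounds. The expected number of pairs $(i,t)$ with $\lambda_t(i)<L$ is then $O(JN)$; failure of the degree bounds contributes only $O(rN^{-9})$.

Each unfinished example accounts for $r$ such pairs. The expected number of unfinished examples is thus $O(JN/r)=O(N/q)$.

**Part 2.** The label and the vector $w_i^t$ are constant on each group. For any function $\Psi$, averaging over the representative $i_0$ gives
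$$
\mathbb E_{i_0}\sum_{i\in\text{group}}\Psi(y_i,w_i^t+g_{i_0})=\sum_{i\in\text{group}}\Psi(y_i,w_i^t+g_i).
$$
So the expected change of such a sum in one round can be computed as if every example used its own increment.

By (1), a match $(i,k)$ then raises $\sum_i\|w_i\|^2$ by
$$
2\langle w_i^t-w_k^t,x_i\rangle+2\|x_i\|^2\le4 .
$$
It raises $\sum_i\langle W_{y_i},w_i\rangle$ by $\mathrm{gap}(i,k)$. Writing $w_i$ for the final vectors, we get $\mathbb E\sum_i\|w_i\|^2\le2JN$. By Cauchy–Schwarz,
$$
\mathbb E\sum_{\text{matches }(i,k)}\mathrm{gap}(i,k)=\mathbb E\sum_i\langle W_{y_i},w_i\rangle\le R\sqrt N\sqrt{2JN}=\sqrt2\,RqN. \tag{6}
$$

Let $n_i^+$ and $n_i^-$ count the roles $+$ and $-$ of example $i$, and put $\delta_i=n_i^+-n_i^-$. Matched examples have equal histories, so they have the same value $\delta$ before the match. Since $(\delta+1)^2+(\delta-1)^2=2\delta^2+2$, each match raises $\sum_i\delta_i^2$ by exactly $2$. At the end $\sum_i\delta_i^2\le JN$, and hence $\sum_i|\delta_i|\le qN$.

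Now $J\alpha_i=2n_i^+-\delta_i$ and $n_i^+\le J$. Therefore
$$
J\sum_i\alpha_ic_i\le2\sum_{\text{matches }(i,k)}\mathrm{gap}(i,k)+2J\sum_ie_i+KqN .
$$
Take expectations, apply (6), and divide by $JN=q^2N$. ∎

### B.5 Proof of Lemma 3.8

Assume the bounds of Lemma 3.6(1) in every round. For $t'<t$ and $h\le\lambda_{t'}(i)$, example $i$ has at most $\Lambda/p_h$ neighbours $k$ in $G_{t'}$ with $\lambda_{t'}(k)\ge h$. The set $D_{t,\ell}$ is independent of the earlier rounds. So w.h.p., for all these indices,
$$
\big|\{k:\ i+k\in D_{t,\ell},\ \{i,k\}\in G_{t'},\ \lambda_{t'}(k)\ge h\}\big|\le2\Lambda(1+4^{\ell-h}), \tag{7}
$$
and also $|D_{t,\ell}|\le2\Lambda4^\ell$.

Each starting level is at most $b$ below the previous level. Hence, if $\ell$ is at least the starting level of $i$ in round $t$, then
$$
4^{\lambda_{t'}(i)}\le\Lambda^r4^\ell\qquad(t'<t). \tag{8}
$$

Set $\tau_0=d$. Suppose the claims of the lemma hold with $\tau_{t-1}$ for all rounds before $t$. We prove them for round $t$ with $\tau_t=\Gamma\tau_{t-1}$, where the constant in $\Gamma$ does not depend on $t$. Then $\tau=\tau_r=d(\log C)^{O(r^2)}$.

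**Listing sampled edges.** Fix $i$ and a level $\ell$ at least its starting level. For each $k\in D_{t,\ell}-i$, we test whether $\{i,k\}$ lies in $G_1,G_2,\dots,G_t$, stopping at the first failure. The test for $G_1$ takes constant time.

Suppose $\{i,k\}\in G_{t'}$ with $t'<t$, and the record of $k$ before round $t'$ is known. Compute $\min(\lambda_{t'}(k),\lambda_{t'}(i)+1)$. If the two levels differ, the pair is not in $G_{t'+1}$. Otherwise compute the next record of $k$, and check the definition of a conflict in both orientations.

This step costs $O(r\tau_{t-1}4^h)$, where $h=\min(\lambda_{t'}(i),\lambda_{t'}(k))$. By (7) and (8), the total cost is
$$
O(\Lambda4^\ell)+O(r\tau_{t-1})\sum_{t'<t}\ \sum_{h\le\lambda_{t'}(i)}\Lambda\,(4^h+4^\ell)\le\Gamma\tau_{t-1}4^\ell .
$$

The listing also produces the earlier record of every neighbour found, so the recursion in Lemma 3.6(3) can continue from that neighbour. That lemma gives truncated levels in the required time. It also gives the partner, role and increment of $i$ in time $\Gamma\tau_{t-1}4^{\lambda_t(i)}$.

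**The shared update.** To find the group of $i$, examine the at most $m$ examples in its slot. Compare each one's history with that of $i$ round by round, as above, and stop at the first difference. By (8), each comparison costs at most $\Gamma\tau_{t-1}4^{\lambda_t(i)}$.

The increment of the member of least priority then gives $w_i^{t+1}$. Since $\Gamma$ absorbs $m$, the induction is complete. ∎

### B.6 Proof of Lemma 3.9

Condition on everything except the sets $P_\ell$, and assume the high-probability conclusions of Lemmas 3.7 and 3.8. Note that $B_\ell(z)$ depends only on $P_0,\dots,P_{\ell-1}$.

**Part 1.** Condition on those earlier sets. Suppose the members of $B_\ell(z)$ with some signature carry more than $2(2\Lambda+1)/p_\ell$ distinct labels. These labels appear in the set (2) independently, each with probability at least $p_\ell$. The signature therefore survives with probability at most $e^{-\Lambda/2}$.

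There are at most $S$ signatures, so w.h.p. $|\mathrm{List}_\ell(z)|\le Q/p_\ell$. By Lemma 3.5, $|B_{\ell+1}(z)|\le mQ/p_\ell$. Consequently
$$
\sum_k\omega(z,k)\le N+\sum_{\ell=0}^L4^{\ell+1}\frac{mQ}{p_\ell}\le\kappa N .
$$

**Part 2.** Example $i$ is eligible for $z_i$. Let $\ell\le\lambda^*(i)$, and let $t$ be the first round with $\lambda_t(i)\ge\ell$.

Suppose $k$ is eligible for $z_i$, has a different label, and satisfies $\sigma_\ell(x_i,k)=\sigma_\ell(x_i,i)$. Then $(i,k)$ is a conflict in round $t$, and $\lambda_t(k)\ge\ell$. There are at most $\Lambda/p_\ell$ such examples, and w.h.p. at most $2\Lambda$ of them lie in $P_\ell$.

Counting $y_i$ as well, the set (2) for $i$ has at most $2\Lambda+1$ labels. So $i$ passes every level up to and including $\lambda^*(i)$.

**Part 3.** By part 1, $|B_h(z)|\le4mQ/p_h$ for $0\le h\le L$. Chernoff's bound gives, w.h.p.,
$$
|B_h(z)\cap P_\ell|\le8mQ\,4^{\ell-h}\quad(h\le\ell),\qquad |P_\ell|\le2\Lambda4^\ell .
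$$

Let table $\ell$ store the number of labels in (2) for each signature. Given the earlier tables, we build it by taking each eligible $k'\in P_\ell$ and computing $\sigma_0(x,k'),\sigma_1(x,k'),\dots$, until $k'$ is discarded or level $\ell$ is reached. The signatures cost
$$
\sum_{h\le\ell}8mQ\,4^{\ell-h}\cdot O(r\tau4^h)\le\Gamma\tau4^\ell ,
$$
and the eligibility tests and bookkeeping fit in the same bound.

To compute $\omega(z,k)$, build the tables and evaluate the signatures of $k$ in increasing order of level. Stop when $k$ is discarded or passes level $L$. The costs form a geometric sum, which is at most $\Gamma\tau\,\omega(z,k)$. ∎

### B.7 A Short Description of the Lists

Fix the preliminary sample. Consider the pairs formed by a slot and a history of length at most $r$ with at most $J$ matches. Their number is at most
$$
2C(3L+4)^r\le n:=C(\log C)^{2r}.
$$
A **description** assigns to each pair one index in $\mathbb Z_N$ and $L+1$ bits.

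In the description of an actual run, the index names the example whose input was added or subtracted when that group was formed. It is arbitrary if there is no such example. Bit $\ell$ says whether $P_\ell$ contains an example with that slot and that final history.

The description and the named examples determine all group vectors, since the signs are given by the roles in the history. Examples with the same slot and final history have the same eligibility and the same signatures. Moreover, the test (2) counts only distinct labels. So every $\mathrm{List}_\ell(z)$ can be reconstructed by treating each pair whose bit $L$ is set as a single example, which lies in $P_\ell$ when its bit $\ell$ is set. We use the same rule to define lists for arbitrary descriptions. It always gives $|\mathrm{List}_L(z)|\le Q$.

**Lemma B.1.** To each description and each set $U$ of slots, attach a class of losses with values in $[0,K]$ that depends only on $U$ and the reconstructed lists. Suppose every such class has Rademacher complexity at most $\Delta$ on any sample of size at least $N/2$. Then w.h.p. every loss in every class satisfies
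$$
\text{population mean}\le\text{training mean}+2\Delta+O\big(K/(\log C)^3\big).
$$

*Proof.* There are at most $(N2^{L+1})^n\,2^{2C}\le N^{3n}$ choices of a description and a set $U$. Fix one, and condition on its at most $n$ named examples. The class is then fixed, and the remaining examples are independent draws.

Apply the bounded differences inequality to these examples, and take a union bound over all choices. The deviation beyond $2\Delta$ is $O(K\sqrt{n\log N/N})$. Restoring the named examples changes a mean by $O(Kn/N)$. Since $n/N\le(\log C)^{-r}\le(\log C)^{-8}$, the claim follows. ∎

### B.8 Proof of Theorem 3.1

**Time.** The sample size and training time were established in Sections 3.2 and 3.6. By Lemma 3.9, w.h.p. the lists of the test point are computed in time $\Gamma\tau N=Cd(\log C)^{O(q^6)}$. We set the clock to this bound.

The loss never exceeds $\log(C(L+2))$. Hence all failure events, including expiry of the clock, add $o(1)$ to its expectation.

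**Training loss.** Fix $W\in\mathcal W_R$ attaining $\mathrm{OPT}_{\rm SM}(R)$, and put $\xi_i=\mathcal L_{\rm SM}(W;x_i,y_i)$. By Lemma 3.9,
$$
-\log\hat p(y_i\mid z_i)\le\log\frac1{p_{\lambda^*(i)}}+\log\big((L+2)Q\big). \tag{9}
$$
We apply Lemma 3.7 to
$$
c_i=\log\frac1{p_{\lambda^*(i)}}-\xi_i,\qquad K=\log N+2R .
$$
To define the error terms, let
$$
X_i=\sum_{t\le r}\ \sum_{\ell<L}\ \sum_{k\text{ eligible for }z_i}\frac{\mathbf 1\{i+k\in D_{t,\ell}\}}{p_\ell}\;e^{-\mathrm{gap}(i,k)-\xi_i},\qquad e_i=\log(1+X_i).
$$
Each class has at most $m$ eligible examples. By the definition of the Softmax loss, the sum of $e^{-\mathrm{gap}(i,k)}$ over eligible $k$ is at most $me^{\xi_i}$. Thus $\mathbb EX_i\le rLm$, and Jensen's inequality gives $\mathbb Ee_i=O(r\log\log C)$.

If $(i,k)$ is matched at level $\ell$, its term occurs in $X_i$, and $\ell\le\lambda^*(i)$. Therefore
$$
c_i\le\log(1/p_\ell)-\xi_i\le\mathrm{gap}(i,k)+e_i ,
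$$
as Lemma 3.7(2) requires.

It remains to bound $(1-\alpha_i)c_i$. This is zero if $\alpha_i=1$. It is at most zero if $\lambda^*(i)=L$, since then $c_i=-\xi_i$. For an unfinished example it is at most $\log N$. The two parts of Lemma 3.7 now give
$$
\mathbb E\,\frac1N\sum_ic_i\le O\Big(\frac{R+\log C}{q}+r\log\log C\Big).
$$
Since $\mathbb E\xi_i=\mathrm{OPT}_{\rm SM}(R)$ and $\log((L+2)Q)=O(r\log\log C)$, inequality (9) yields the claimed bound for the expected training loss.

**Test loss.** Apply Lemma B.1 with the single loss $-\log\hat p(y\mid z)$ for each description, so that $\Delta=0$ and $K=O(\log C)$. The population loss exceeds the training loss by at most $o(1)$. ∎

### B.9 Proof of Theorem 3.2

We work on the high-probability events above. Their failure adds $O(N^{-10})$ to the error.

**Time.** For a slot $v$, accumulate the sum in (3), and stop if it exceeds the threshold. By Lemma 3.9(3), this decides whether $v\in U$ in time $\Gamma\tau N$.

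For $v\in U$, we have $v\in\mathcal V(z_i)$ exactly when $\omega(z_i,k)=4N$ for some example $k$ in slot $v$. The same computation therefore lists all such $i$, and by (3) there are at most $qm\kappa$ of them.

For each of these examples we compute $\alpha_i$ by Lemma 3.8. We compute $\mathcal V(z_i)$ from its last list and at most $Q$ overload tests. In total time $\Gamma\tau N$, we thus find all terms of (4) that involve $\theta_v$. Together they involve at most $qm\kappa Q\le\Gamma$ slots.

The domain of $f$ is a product of balls. A Frank–Wolfe step therefore moves $\theta_v$ toward $-R\nabla_vf/\|\nabla_vf\|$, or toward $0$ if $\nabla_vf=0$. The new value of $\theta_v$ depends only on its old value and on the old values of the slots just found.

Computing $\hat\theta_v$ for every $v\in\mathcal V(z)$ by recursion takes time $\Gamma^{T+2}\tau N$. Since $T=O(q^2r\log\log C)$, this is
$$
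Cd\exp\big(O(q^2r^2(\log\log C)^2)\big)=Cd\exp\big(O(q^8(\log\log C)^2)\big).
$$

**Optimization.** Fix $W\in\mathcal W_R$ attaining $\mathrm{OPT}_{\rm H}(R)$, and now put $\xi_i=\mathcal L_{\rm H}(W;x_i,y_i)$. Give every slot of class $j$ the vector $W_j$. The at most $Q$ slots in $\mathcal V(z_i)$ belong to distinct classes, so this choice has
$$
\phi\le\xi_i+\frac{\log Q}{\beta}=\xi_i+\frac Rq .
$$

In a direction $\theta'-\theta$, each score changes at rate at most $2R$. The second derivative of $\phi$ is $\beta$ times a variance of these rates, so $c_f\le4\beta R^2$. The Frank–Wolfe gap is at most $8\beta R^2/T\le8R/q$. Hence
$$
f(\hat\theta)\le\frac1N\sum_i(1-\alpha_i)\xi_i+\frac{9R}q . \tag{10}
$$

**Training error.** Define
$$
\rho(\theta;z,y)=\begin{cases}\min\big(1,\phi(\theta;z,y)\big)&\text{if }y[z]\in\mathcal V(z),\\ 1&\text{otherwise.}\end{cases}
$$
Then $\rho\in[0,1]$, and $\rho(\hat\theta;z,y)=1$ whenever the classifier errs.

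By Lemma 3.9(1), the left sides of (3) sum to at most $\kappa N^2$ over all slots. So at most $N/(qm)$ slots are overloaded, and they contain at most $N/q$ examples.

Consider an example that is neither unfinished nor in an overloaded slot. If $\alpha_i<1$, then $\lambda^*(i)=L$, so by Lemma 3.9(2) the example occurs in (4). Using $\rho\le\alpha_i+(1-\alpha_i)\rho$, we obtain
$$
\frac1N\sum_i\rho(\hat\theta;z_i,y_i)\le\frac1N\sum_i\alpha_i+f(\hat\theta)+\frac{\#\text{unfinished}}{N}+\frac1q . \tag{11}
$$

Matched examples have different labels, so $\mathrm{gap}(i,k)\ge1-\xi_i$. Lemma 3.7(2), with $c_i=1-\xi_i$, $e_i=0$ and $K=2R$, gives
$$
\mathbb E\,\frac1N\sum_i\alpha_i\le\mathbb E\,\frac1N\sum_i\alpha_i\xi_i+\frac{5R}q . \tag{12}
$$
The weights $1-\alpha_i$ in (10) and $\alpha_i$ in (12) add to one. Together with Lemma 3.7(1), this bounds the expectation of the left side of (11) by $\mathrm{OPT}_{\rm H}(R)+O(R/q)$.

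**Test error.** Fix a description and a set $U$, and consider the losses $\rho(\theta;\cdot)$ with all $\|\theta_v\|\le R$. As a function of the scores $(\langle\theta_v,x\rangle)_{v\in\mathcal V(z)}$, the loss $\phi$ has gradient equal to a probability vector minus a coordinate vector. So $\rho$ is $\sqrt2$-Lipschitz in these scores.

On a sample of size $N'\ge N/2$, let $n_v$ count the points with $v\in\mathcal V(z)$. Then $\sum_vn_v\le QN'$, and there are at most $2C$ slots. By vector contraction and Cauchy–Schwarz, the Rademacher complexity is at most
$$
\frac{2R}{N'}\sum_v\mathbb E\Big\|\sum_{i:\,v\in\mathcal V(z_i)}\epsilon_{iv}x_i\Big\|
\le\frac{2R}{N'}\sum_v\sqrt{n_v}
\le2R\sqrt{\frac{2CQ}{N'}}=O\big(R(\log C)^{-r/2}\big).
$$

By Lemma B.1, the population mean of $\rho(\hat\theta;\cdot)$ exceeds its training mean by at most $O(R/q)$. Since $\rho$ dominates the classification error, the theorem follows. ∎
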